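\documentclass[a4paper,preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\db}{\bar\partial}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
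\newtheorem{problem}[theorem]{Problem}

\begin{document}

\begin{frontmatter}
\title{Computing the Nearest Lower Rank Matrix Polynomial under a Singular Value Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We seek the real matrix polynomial of degree at most $d$ and rank at most $r$ that is nearest to a given one in the Frobenius norm. Giesbrecht, Haraldson and Labahn gave an iteration that converges quadratically to a local solution from a good enough starting point. Let $P$ have rank $r$, and let $\tau$ be the infimum of its normalized $r$th singular value over the complex plane. Suppose that $\tau>0$ and that the input lies within $c\,\tau^2/(d^4\sqrt r\,\norm{P}_2)$ of $P$, where $c$ is an absolute constant. We prove that the global solution is then unique, is separated from all other local solutions, and is the limit of a quadratically convergent iteration started at the input itself. The radius involves neither the size of the matrix nor its minimal indices. The exponent $2$ cannot be lowered uniformly in $d$, and if $\tau=0$ then uniqueness fails arbitrarily near $P$. A sufficiently wide gap in the singular values of the input implies our hypothesis. Uniqueness, separation and convergence extend to structured perturbations that are transversal at $P$, with the radius scaled by a transversality constant.
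\end{abstract}
\end{frontmatter}

\section{Introduction}

A matrix polynomial obtained from measurements or from floating point computation almost always has full rank, even when the system it describes does not. For a constant matrix the remedy is the Singular Value Decomposition (SVD). A gap after the $r$th singular value shows that the nearest matrix of rank $r$ is unique, and truncation produces it. For a matrix polynomial we can truncate the SVD at every point of the complex plane, but the result is in general no longer a polynomial. In this paper we show that a wide enough gap still determines the nearest lower rank polynomial and allows us to compute it.

Let $Q=\sum_{j=0}^dQ_jt^j\in\RR[t]^{m\times n}$. We measure distance and scale by
\[
 \norm{Q}^2=\sum_{j=0}^d\norm{Q_j}_F^2,\qquad
 \norm{Q}_2=\norm{(Q_0\ \cdots\ Q_d)}_2,
\]
and we normalize evaluation at $z\in\CC$ by
\[
 Q[z]=Q(z)/w(z),\qquad w(z)=(1+|z|^2+\cdots+|z|^{2d})^{1/2}.
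\]
For a target rank $r$, the two sides of the gap are
\begin{equation}\label{eq:tau}
 \tau(Q)=\inf_{z\in\CC}\sigma_r(Q[z]),\qquad
 \eta(Q)=\sup_{z\in\CC}\Bigl(\sum_{i>r}\sigma_i(Q[z])^2\Bigr)^{1/2}.
\end{equation}
When $\tau(Q)>0$ we put
\begin{equation}\label{eq:Gamma}
 \kappa(Q)=\frac{\norm{Q}_2}{\tau(Q)},\qquad
 \Gamma(Q)=1100\,d^4\,\kappa(Q)\min\{\kappa(Q),\sqrt r\,\}.
\end{equation}

Our main result, Theorem~\ref{thm:main}, concerns an input $A$ for which
\begin{equation}\label{eq:intro}
 \norm{A-P}\le c\,\tau(P)/\Gamma(P)
\end{equation}
for some $P$ of rank $r$ with $\tau(P)>0$. Here $c$ is an absolute constant, and all polynomials have degree at most $d$. We prove that $A$ has a unique nearest polynomial of rank at most $r$, that the squared distance grows quadratically away from it over the whole feasible set, and that all other local solutions stay an explicit distance away. We give an iteration which starts at $A$ and converges quadratically to this global solution. It needs no knowledge of $P$, of kernel vectors or of their degrees. A suitable $P$ exists whenever $\tau(A)>0$ and $\eta(A)\le c\,\tau(A)/(14\,\Gamma(A)^2)$, which is a condition on the input alone. If perturbations are confined to a subspace that is $\theta$-transversal at $P$ (Definition~\ref{def:transversal}) and contains $A-P$, the conclusions hold with the radius in \eqref{eq:intro} multiplied by $\theta$.

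For unstructured perturbations we prove two converses. If $\tau(P)=0$, then inputs with several nearest points occur arbitrarily close to $P$. If $\tau(P)>0$, they can occur at distance $O_d(\tau/\kappa^{1-1/d})$, already for $3\times3$ matrices. For fixed $r$ and $d$ the radius in \eqref{eq:intro} has order $\tau/\kappa$, so no smaller power of $\kappa$ works for all degrees.

\subsection{Previous research}

The distance from a pencil to the singular pencils was studied by \citet{BHM98}. \citet{GHL17a} treated matrix polynomials, and \citet{GHL17b} extended that work to any target rank. Theorem~4.7 of the latter paper is the result we improve. It gives quadratic convergence of a regularized Newton iteration once the perturbation, a minimally embedded kernel basis and the Lagrange multipliers are all close enough to a local solution. It does not say how close, or whether that solution is global, and the Jacobian of the constraints may lose rank when the kernel has dimension greater than one. The same paper asserts that solutions are always isolated. Example~\ref{ex:circle} shows that this needs a hypothesis, and our proofs do not use results from that paper.

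Other methods use differential equations \citep{GLM17,GG23}, perturbation theory \citep{DB23}, or Riemannian optimization \citep{DNN24,GNNP25}. For a general target rank, \citet{DDDG26} apply alternating least squares to the $rd+1$ generic families of \citet{DD17}. These are local optimization methods. See \citet{NP26} for a survey. To our knowledge, no explicit radius of uniqueness, or of convergence to the global solution, has been given in terms of the singular values \eqref{eq:tau}.

The closest guarantees concern structured constant matrices. \citet{SS16} obtain quadratic convergence to a nearly optimal point under transversality. \citet{Cif21} proves that a semidefinite relaxation finds the nearest rank deficient matrix when the noise is small enough and the intersection is non-tangential. Both assume that the structure meets the manifold of fixed rank matrices well. Our main task is to \emph{prove} a statement of this kind for the values of a matrix polynomial, and to bound the angle from below by $1/\Gamma$.

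We do so by solving a $\db$-equation on the Riemann sphere. Correcting a smooth solution to a holomorphic one in this way is the classical approach to corona problems \citep{Hor67}, and derivatives of kernel projectors are used in the matrix case by \citet{TW05}. \citet{FHRT22} proved a sharp inverse square bound for the B\'ezout identity of two scalar polynomials, and our extremal example rests on the same phenomenon. The iteration also draws on earlier ideas. The rank condition is imposed at sample points as in \citet{GG23}, it is linearized as in \citet{SS16}, and the Jacobian is truncated as in \citet{Zen23}.

\subsection{Outline}

Section~\ref{sec:prelim} states the problem and collects the tools. Section~\ref{sec:lift} proves the lifting theorem and derives a two-sided estimate of the distance. Section~\ref{sec:iter} constructs the iteration and proves the main theorem. Section~\ref{sec:sharp} describes the algorithm, bounds its cost and proves the converses.

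\section{Preliminaries and Geometry}\label{sec:prelim}

Fix $d\ge1$ and $1\le r<\min(m,n)$. Let $\cP$ be the space of real $m\times n$ matrix polynomials of degree at most $d$. Let $\cV\subset\cP$ be the closed set of those with rank at most $r$ over $\RR(t)$. Note that $r$ denotes the rank and not the dimension of the kernel. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\begin{problem}[Main Problem]\label{prob:main}
Given $A\in\cP$ and a linear subspace $\cS\subseteq\cP$, minimize $\norm{Q-A}$ over the \emph{feasible set} $\cV\cap(A+\cS)$.
\end{problem}

The unstructured problem has $\cS=\cP$. Entrywise degree bounds, fixed coefficients and other affine structures correspond to smaller subspaces.

We have $\norm{Q[z]}_F\le\norm Q$ and $\norm{Q[z]}_2\le\norm Q_2\le\norm Q$. Hence $\tau$ and $\eta$ are $1$-Lipschitz on $\cP$, and $\kappa\ge1$. It follows that if $\tau(P)>0$ and $\norm{Q-P}\le\tau(P)/10$, then
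\begin{equation}\label{eq:nearby}
 \tau(Q)\ge\tfrac9{10}\tau(P),\quad
 \tfrac9{11}\kappa(P)\le\kappa(Q)\le\tfrac{11}9\kappa(P),\quad
 \Gamma(Q)\le\tfrac32\Gamma(P).
\end{equation}
The set $\cV$ is the zero set of $\eta$. For $P\in\cV$, the condition $\tau(P)>0$ says that $P$ has rank $r$ and no finite or infinite eigenvalue. The reversal $Q\mapsto t^dQ(1/t)$ preserves both norms, $\tau$ and $\eta$. It lets us transfer estimates from $|z|\le1$ to $|z|\ge1$.

\begin{example}\label{ex:circle}
Let $H=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, $A=tH$ and $r=d=1$. The coefficient of $t$ in a singular pencil is a singular matrix, so $\dist(A,\cV)\ge\sigma_2(H)=\sqrt2$. Every $tHuu^T$ with $u$ a real unit vector attains this bound. The problem therefore has a circle of global solutions, and they are not isolated.
\end{example}

\begin{definition}\label{def:transversal}
For $P\in\cV$ with $\tau(P)>0$, let
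\[
 \cT_P=\{X\in\cP: X(z)\ker P(z)\subseteq\range P(z)\text{ for all }z\in\CC\}.
\]
For $0<\theta\le1$, we call $\cS$ \emph{$\theta$-transversal} at $P$ if every $X\in\cP$ is congruent modulo $\cT_P$ to some $X'\in\cS$ with $\theta\norm{X'}\le\norm X$.
\end{definition}

The space $\cS=\cP$ is always $1$-transversal. We will apply the following standard perturbation estimates both to the values of a polynomial and to a Jacobian. The symbol $\DD^k$ denotes the $k$th real derivative.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $M_0$ be a real or complex matrix whose nonzero singular values are at least $s>0$. For $\norm{M-M_0}_2\le s/4$, set the singular values of $M$ below $s/2$ to zero, and let $M^\dagger$ be the pseudoinverse of the result. Put $L=I-MM^\dagger$ and $R=I-M^\dagger M$. These are smooth functions of $M$. For $k=0,1,2$ we have
\[
 \norm{\DD^kL},\ \norm{\DD^kR}\lesssim s^{-k},\qquad
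 \norm{\DD^kM^\dagger}\lesssim s^{-k-1}
\]
with respect to the spectral norm, and
\[
 \norm{\DD^k(LM_0R)}\lesssim\norm{M-M_0}_F^{2-k}/s
\]
with respect to the Frobenius norm.
\end{lemma}

\begin{proof}
Let $H=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$, and define $H_0$ likewise. On the circle $|\zeta|=s/2$ the resolvent $W=(\zeta-H)^{-1}$ has norm at most $4/s$. Integration over this circle gives
\begin{gather*}
 \diag(L,R)=\frac1{2\pi i}\oint W\,d\zeta,\qquad
 \begin{pmatrix}0&M^{\dagger*}\\M^\dagger&0\end{pmatrix}
 =-\frac1{2\pi i}\oint W\,\frac{d\zeta}{\zeta},\\
 H_0\diag(L,R)=\frac1{2\pi i}\oint\bigl(\zeta-(H-H_0)\bigr)W\,d\zeta.
\end{gather*}
The rule $\dot W=W\dot HW$ yields smoothness and the first bounds. By the last formula, $LM_0$ and $M_0R$ have spectral norm $\lesssim s$, and their first and second derivatives are $\lesssim1$ and $\lesssim1/s$ in the Frobenius norm. Both vanish at $M_0$, so their Frobenius norms are $\lesssim\norm{M-M_0}_F$. Now apply the product rule to $LM_0R=(LM_0)M_0^\dagger(M_0R)$.
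\end{proof}

The next fact is needed only for the converses. The \emph{tangent cone} of $\cV$ at $P$ consists of the limits of $(Q_k-P)/\epsilon_k$ with $Q_k\in\cV$ and $\epsilon_k\downarrow0$.

\begin{fact}[{\citealp[Theorem 4.8(12)]{Fed59}}]\label{fact:federer}
Suppose that every point at distance less than $s_0$ from $P\in\cV$ has a unique nearest point in $\cV$, where $s_0>0$. Then the tangent cone at $P$ is convex. If $Z$ is a unit vector orthogonal to this cone and $0<s<s_0$, then $P$ is the point of $\cV$ nearest to $P+sZ$.
\end{fact}

\section{Lifting Pointwise Residuals}\label{sec:lift}

We call $Q\in\cP$ \emph{gapped} if $\tau(Q)>0$ and $\eta(Q)\le\tau(Q)/4$. For such a $Q$, let $h(z)$ be the pseudoinverse of the best rank $r$ approximation of $Q(z)$, and put
\[
 L=I-Qh,\qquad R=I-hQ,\qquad T=LQ=QR.
\]
These are smooth functions of $z$. The matrices $L$ and $R$ are the orthogonal projectors onto the trailing left and right singular spaces, and $T$ is the discarded part of $Q$. We have
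\[
 Rh=0,\qquad hL=0,\qquad \norm h_2\le\frac1{\tau w},\qquad
 \norm h_2\norm T_2\le\frac14 .
\]
We write $L_Q$ and $R_Q$ when the polynomial must be named.

Let $dS$ be the area element of $\CC$. Then $d\mu=dS/(\pi(1+|z|^2)^2)$ is the uniform probability measure on the Riemann sphere. We regard the matrix-valued space $L^2(\mu)$, with the Frobenius norm on values, as a real Hilbert space. Define
\begin{equation}\label{eq:Phi}
 \Phi^\mu_Q:\cP\to L^2(\mu),\qquad (\Phi^\mu_QX)(z)=L_Q(z)X[z]R_Q(z).
\end{equation}
This map has norm at most one. If $Q\in\cV$, its kernel is $\cT_Q$. Our aim is to bound its inverse.

\subsection{The Kernel Projectors}

Write $\partial$ and $\db$ for the derivatives with respect to $z$ and $\bar z$, and put $\nabla=(1+|z|^2)\db$. The projectors can turn quickly where $\sigma_r$ is small. The next lemma shows that their mean square speed is nevertheless bounded in terms of $rd$.

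\begin{lemma}\label{lem:energy}
If $Q$ is gapped, then $\norm{\nabla L}_2,\norm{\nabla R}_2\le3d\kappa(Q)$ everywhere, and
\[
 \int\bigl(\norm{\nabla L}_F^2+\norm{\nabla R}_F^2\bigr)\,d\mu\le2rd.
\]
\end{lemma}

\begin{proof}
The derivative of a projector has zero diagonal blocks with respect to that projector. Since $(\partial R)^*=\db R$, the two remaining blocks of $\partial R$ are $(\partial R)R$ and $((\db R)R)^*$. Those of $\partial L$ are $L\,\partial L$ and $(L\,\db L)^*$.

Differentiate $QR=LQ$. Multiply the result by $h$ on the left and $R$ on the right, or by $L$ on the left and $h$ on the right. This gives
\begin{align}
 (\partial R)R&=-hQ'R+h(\partial L)T,& L\,\partial L&=-LQ'h+T(\partial R)h,\label{eq:d}\\
 (\db R)R&=h(\db L)T,& L\,\db L&=T(\db R)h.\label{eq:dbar}
\end{align}
Let $x=\max(\norm{\partial L}_2,\norm{\partial R}_2)$. Since $\norm{Q'(z)}_2\le d\,w(z)\norm Q_2$, these identities show that $x\le d\kappa+x/4$. This proves the pointwise bound for $|z|\le1$. It follows for $|z|\ge1$ by reversal, because the substitution $z\mapsto1/z$ changes $\nabla$ only by a factor of modulus one.

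For the integral bound, consider the smooth function
\[
 u(z)=\log\prod_{i\le r}\sigma_i(Q(z))^2.
\]
The first variation of the singular values gives $\partial u=\tr(hQ')$. Differentiating $h=hQh$ gives $\db h=-(\db R)h-h\,\db L$. We have $(\db R)h=R(\db R)h$ and $h\,\db L=h(\db L)L$, so \eqref{eq:d} yields
\begin{align*}
 \db\partial u&=-\tr\bigl((\db R)\,hQ'R\bigr)-\tr\bigl(LQ'h\,\db L\bigr)\\
 &=\norm{(\partial R)R}_F^2+\norm{L\,\partial L}_F^2
 -\tr\bigl((\db R)h(\partial L)T\bigr)-\tr\bigl(T(\partial R)h\,\db L\bigr).
\end{align*}
Put $e=\norm{\partial L}_F^2+\norm{\partial R}_F^2$. By \eqref{eq:dbar}, the first two terms sum to at least $15e/16$. Each of the last two has modulus at most $e/8$. Hence $\db\partial u\ge e/2$.

The reversal of $Q$ is gapped, so near infinity $u-2rd\log|z|$ is a smooth function of $1/z$. Green's theorem gives $\int\db\partial u\,dS=\pi rd$. The integral in the statement equals $\pi^{-1}\int e\,dS$, and is therefore at most $2rd$.
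\end{proof}

\subsection{The Lifting Theorem}

\begin{theorem}[Lifting]\label{thm:lift}
Let $Q$ be gapped, and let $\tau,\eta,\kappa,\Gamma$ refer to $Q$.
\begin{enumerate}
\item[(a)] If $Q\in\cV$, then $\dist(X,\cT_Q)\le\Gamma\norm{\Phi^\mu_QX}$ for all $X\in\cP$.
\item[(b)] There is a $Y\in\cP$ with $\norm Y\le\Gamma\norm{\Phi^\mu_QQ}\le\Gamma\eta$ such that, at every point of $\CC$,
\[
 \norm{T-LYR}_F\le\frac{10\,d\kappa\eta}{\tau}\norm T_F.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first recall how to solve the $\db$-equation on the sphere. For a bounded smooth matrix function $\psi$ on $\CC$, put
\[
 (K\psi)(z)=\int\frac{1+z\bar\zeta}{z-\zeta}\,\psi(\zeta)\,d\mu(\zeta).
\]
The kernel equals $(1+|\zeta|^2)/(z-\zeta)+\bar\zeta$. Thus $K\psi$ differs by a constant from the Cauchy transform of $\psi/(1+|\zeta|^2)$, and $\nabla K\psi=\psi$. The modulus of the kernel is symmetric in $z,\zeta$ and invariant under rotations of the sphere. Its integral in either variable is therefore $\int|\zeta|^{-1}d\mu=\pi/2$. So $K$ has norm at most $\pi/2$ on both $L^1(\mu)$ and $L^\infty(\mu)$.

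In case (b) take $X=Q$, and in both cases put $s=LXR$. By \eqref{eq:dbar},
\[
 L(\db s)R=T(\db R)hXR+LXh(\db L)T.
\]
This vanishes in case (a) because $T=0$, and in case (b) because $hQR=0$ and $LQh=0$. Differentiating $s=LsR$ now gives
\[
 \db s=(\db L)s+s\,\db R=Qh(\db L)s+s(\db R)hQ.
\]
The second equality holds because $L(\db L)L=0$ and $R(\db R)R=0$. Define
\[
 f=K\bigl(h(\nabla L)s\bigr),\qquad g=K\bigl(s(\nabla R)h\bigr),\qquad Y=s-Qf-gQ.
\]
The arguments of $K$ are bounded by Lemma~\ref{lem:energy}, so $f$ and $g$ are bounded. By construction $\db Y=0$, and $Y=O(|z|^d)$ at infinity. Hence $Y$ is a polynomial of degree at most $d$. Every step preserves the symmetry $F(\bar z)=\overline{F(z)}$, so $Y$ is real.

We next bound $Y$. Put $\chi=\min(\kappa,\sqrt r)$. By Lemma~\ref{lem:energy}, the functions $\norm{\nabla L}_2$ and $\norm{\nabla R}_2$ have $L^2(\mu)$ norm at most $3d\chi$. The Cauchy--Schwarz inequality shows that $\int\norm f_F\,d\mu$ and $\int\norm g_F\,d\mu$ are each at most $(\pi/2)(3d\chi/\tau)\norm{\Phi^\mu_QX}$. Therefore
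\[
 \int\norm{Y[z]}_F\,d\mu\le(1+3\pi d\kappa\chi)\norm{\Phi^\mu_QX}
 \le11\,d\kappa\chi\norm{\Phi^\mu_QX}.
\]
By Parseval's identity, $\norm Y\le\norm{Y(z_0)}_F$ for some $z_0$ on the unit circle. On the disc $|z-z_0|\le1/d$ we have $w\le4\sqrt d$ and $dS\le25\pi\,d\mu$. The mean value property on this disc gives
\[
 \norm Y\le100\,d^{5/2}\int\norm{Y[z]}_F\,d\mu\le\Gamma\norm{\Phi^\mu_QX}.
\]

Finally, $s-LYR=TfR+LgT$. In case (a) this is zero, so $X-Y\in\cT_Q$. In case (b) we have $s=T$, and the $L^\infty$ bound for $K$ gives $\norm f_F,\norm g_F\le(\pi/2)\,3d\kappa\eta/\tau$. This proves the last inequality.
\end{proof}

\subsection{Smoothness and Distance}

The following qualitative statement can also be obtained from deformation theory. We include the short proof that the lifting theorem provides.

\begin{corollary}\label{cor:smooth}
If $P\in\cV$ and $\tau(P)>0$, then near $P$ the set $\cV$ is a smooth manifold, with tangent space $\cT_P$ at $P$.
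\end{corollary}

\begin{proof}
The resolvent bounds in Lemma~\ref{lem:trunc}, applied to $P[z]$, are uniform in $z$. So the map $Q\mapsto(\Phi^\mu_P)^*\Phi^\mu_QQ\in\cT_P^\perp$ is smooth near $P$. Its derivative at $P$ is $(\Phi^\mu_P)^*\Phi^\mu_P$, which is onto $\cT_P^\perp$. Its zero set is thus locally a manifold with tangent space $\cT_P$, and it contains $\cV$ near $P$.

Conversely, let $Q$ be a zero of this map, and put $s=\Phi^\mu_QQ$. If $Q$ is close enough to $P$, the polynomial $Y$ of Theorem~\ref{thm:lift}(b) satisfies
\[
 \norm{s-\Phi^\mu_PY}\le\norm{s-\Phi^\mu_QY}+\norm{\Phi^\mu_Q-\Phi^\mu_P}\,\norm Y\le\tfrac12\norm s.
\]
Since $s$ is orthogonal to the range of $\Phi^\mu_P$, this forces $s=0$. Hence $Q\in\cV$.
\end{proof}

\begin{theorem}[Distance under a Gap]\label{thm:dist}
Let $A\in\cP$ satisfy $\tau(A)>0$ and $\eta(A)\le\tau(A)/(80\,\Gamma(A))$. Then
\[
 \eta(A)\le\dist(A,\cV)\le8\,\Gamma(A)\,\eta(A).
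\]
\end{theorem}

\begin{proof}
The lower bound holds because $\eta$ is $1$-Lipschitz and vanishes on $\cV$. For the upper bound, let $Q$ minimize the continuous coercive function
\[
 F(Q)=\eta(Q)+\frac{\norm{Q-A}}{8\,\Gamma(A)}
\]
on $\cP$. Then $\eta(Q)\le\eta(A)$ and $\norm{Q-A}\le8\Gamma(A)\eta(A)\le\tau(A)/10$. It suffices to show that $\eta(Q)=0$.

By \eqref{eq:nearby}, $Q$ is gapped, and Theorem~\ref{thm:lift}(b) gives a $Y$ with
\[
 \norm Y\le\tfrac32\Gamma(A)\eta(Q),\qquad \norm{T-LYR}_F\le\tfrac12\norm T_F.
\]
For small $\epsilon>0$, write $(Q-\epsilon Y)[z]$ in the singular bases of $Q[z]$. Uniformly in $z$, its leading $r\times r$ block has a bounded inverse and its off-diagonal blocks are $O(\epsilon)$. Its trailing block has Frobenius norm at most $(1-\epsilon/2)\eta(Q)$. Subtracting the Schur complement from the trailing block leaves a matrix of rank $r$. Thus $\eta(Q-\epsilon Y)\le(1-\epsilon/2)\eta(Q)+O(\epsilon^2)$, and
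\[
 F(Q-\epsilon Y)\le F(Q)-\tfrac5{16}\epsilon\,\eta(Q)+O(\epsilon^2).
\]
Minimality of $Q$ now implies $\eta(Q)=0$.
\end{proof}

\section{An Iterative Algorithm for the Global Solution}\label{sec:iter}

Throughout this section $P$ is a feasible point of Problem~\ref{prob:main} with $\tau=\tau(P)>0$, the space $\cS$ is $\theta$-transversal at $P$, and
\begin{equation}\label{eq:hyp}
 \delta:=\norm{A-P}\le c\,\theta\tau/\Gamma(P).
\end{equation}
We take $c=\alpha/500$, where $\alpha\in(0,1/2)$ is an absolute constant. It is chosen small enough for the finitely many estimates below.

\subsection{A Finite System of Equations}

The iteration must be defined without reference to $P$. Take any number $\hat\tau$ with $\tau(A)\le\hat\tau\le2\tau(A)$, and put
\begin{equation}\label{eq:param}
 \hat\kappa=4\norm A_2/\hat\tau,\qquad
 \hat\Gamma=1100\,d^4\hat\kappa\min(\hat\kappa,\sqrt r),\qquad
 \beta=\theta/(2\hat\Gamma).
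\end{equation}
By \eqref{eq:nearby}, every $Q$ with $\norm{Q-P}\le\tau/10$ is gapped and satisfies
\[
 \kappa(Q)\le\hat\kappa\le5\kappa(P),\qquad \Gamma(Q)\le\hat\Gamma\le25\,\Gamma(P).
\]
For the analysis we also put
\[
 \rho=\beta\tau,\qquad \cB=\{X\in\cS:\norm{A+X-P}\le\alpha\rho\}.
\]
Then $\rho\ge\theta\tau/(50\,\Gamma(P))$ and $10\delta\le\alpha\rho\le\tau/10$.

Divide the sphere into $N\lesssim(d\hat\kappa\hat\Gamma)^2$ cells of diameter at most $c'/(d\hat\kappa\hat\Gamma)$, where $c'$ is a small absolute constant. Move the $\mu$-mass of each cell to one finite point of that cell, called its node. Let $\nu$ be the resulting measure. We write $\Phi_Q$ for the map \eqref{eq:Phi} with values in the finite-dimensional real space $L^2(\nu)$.

\begin{lemma}\label{lem:sample}
If $Q\in\cV$ and $\norm{Q-P}\le\tau/10$, then $\ker\Phi_Q=\cT_Q$, and the nonzero singular values of $\Phi_Q$ are at least $1/(2\hat\Gamma)$.
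\end{lemma}

\begin{proof}
Clearly $\cT_Q\subseteq\ker\Phi_Q$. On $|z|\le1$, the derivatives of $X[z]$ have Frobenius norm $\lesssim d\norm X$. By Lemma~\ref{lem:energy} and reversal, $z\mapsto\norm{L_QX[z]R_Q}_F$ is Lipschitz on the sphere with constant $\lesssim d\hat\kappa\norm X$. For small $c'$, its norms in $L^2(\mu)$ and $L^2(\nu)$ therefore differ by at most $\norm X/(2\hat\Gamma)$. If $X\perp\cT_Q$, the first of these norms is at least $\norm X/\hat\Gamma$ by Theorem~\ref{thm:lift}(a).
\end{proof}

\subsection{The Jacobian}

Let $J_Q$ be the restriction of $\Phi_Q$ to $\cS$. At a feasible point it is the Jacobian of the sampled residual $Q\mapsto\Phi_QQ$. Apply Lemma~\ref{lem:trunc} at each node with $M_0=P[z]$ and $s=\tau$. For $\norm{Q-P}\le\tau/10$ and $k=0,1,2$, the derivatives with respect to $Q$ satisfy
\begin{equation}\label{eq:DPhi}
 \norm{\DD^k\Phi_Q}\lesssim\tau^{-k},\qquad
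 \norm{\DD^k(\Phi_QP)}\lesssim\norm{Q-P}^{2-k}/\tau.
\end{equation}

\begin{theorem}[Regularity]\label{thm:reg}
Let $q$ be the codimension of $\cT_P$ in $\cP$, and let $Q=A+X$ with $X\in\cB$.
\begin{enumerate}
\item[(a)] $J_P$ has rank $q$, its nonzero singular values are at least $\beta$, and $\norm{J_Q-J_P}\le\beta/4$.
\item[(b)] If $Q$ is feasible, then $J_Q$ has rank $q$ and its nonzero singular values are at least $3\beta/4$. Moreover, $\cV$ meets $A+\cS$ transversally at $Q$, so the feasible set is locally a manifold with tangent space $\ker J_Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sample}, each $y\in\range\Phi_P$ has a preimage of norm at most $2\hat\Gamma\norm y$. By $\theta$-transversality it has a preimage in $\cS$ of norm at most $\norm y/\beta$. This proves the claims about $J_P$. By \eqref{eq:DPhi}, $\norm{\Phi_Q-\Phi_P}\lesssim\alpha\beta$, and this norm is at most $\beta/4$ for small $\alpha$. This proves (a).

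Let $Q$ be feasible. By Lemma~\ref{lem:sample}, the nonzero singular values of both $\Phi_Q$ and $\Phi_P$ are at least $\beta$. Weyl's inequality then shows that both maps have rank $q$. Hence $\rank J_Q\le q$, while (a) shows that $J_Q$ has $q$ singular values of size at least $3\beta/4$. So $J_Q$ and $\Phi_Q$ have the same range, which means that $\cS+\cT_Q=\cP$. Corollary~\ref{cor:smooth} completes the proof.
\end{proof}

Let $J_Q^\dagger$ be the pseudoinverse of $J_Q$ after truncation at $\beta/2$. The map $\Pi_Q=J_Q^\dagger J_Q$ is an orthogonal projector on $\cS$. Define
\begin{equation}\label{eq:G}
 G(X)=-J_{A+X}^\dagger\,\Phi_{A+X}A,\qquad X\in\cB.
\end{equation}
Thus $G(X)$ is the truncated least squares solution $X'$ of the linearized constraint $\Phi_{A+X}(A+X')=0$.

\begin{lemma}\label{lem:G}
On $\cB$ we have $\norm{\DD G}\le1/2$ and $\norm{\DD^2G}\lesssim1/\rho$, where the implied constant does not depend on $\alpha$. If $X\in\cB$ and $Q=A+X$ is a local solution of Problem~\ref{prob:main}, then $G(X)=\Pi_QX=X$.
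\end{lemma}

\begin{proof}
By Theorem~\ref{thm:reg}(a), Lemma~\ref{lem:trunc} applies with $M_0=J_P$ and $s=\beta$. Combining it with \eqref{eq:DPhi}, the chain rule and $\beta\le1$, we obtain
\[
 \norm{\DD^k\Pi_Q}\lesssim\rho^{-k},\qquad
 \norm{\DD^kJ_Q^\dagger}\lesssim\beta^{-1}\rho^{-k}\qquad(k=0,1,2).
\]
Since $P-A\in\cS$, we can write
\[
 G(X)=\Pi_Q(P-A)-J_Q^\dagger\,\Phi_QP,\qquad Q=A+X.
\]
The product rule and the second estimate in \eqref{eq:DPhi} give
\[
 \norm{\DD G}\lesssim\frac\delta\rho+\alpha^2+\alpha\lesssim\alpha,\qquad
 \norm{\DD^2G}\lesssim\frac\delta{\rho^2}+\frac{\alpha^2+\alpha+1}\rho\lesssim\frac1\rho .
\]

At a local solution, $X$ is orthogonal to the tangent space $\ker J_Q$. By Theorem~\ref{thm:reg}(b) the truncation leaves $J_Q$ unchanged, so $\Pi_QX=X$. Also $\Phi_QQ=0$, so $G(X)=J_Q^\dagger\Phi_QX=\Pi_QX$.
\end{proof}

\subsection{Second Order Sufficiency and Separation}

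The feasible set is closed and contains $P$, so a global solution $P_\star$ exists. Put $X_\star=P_\star-A$. Then $\norm{X_\star}\le\delta$ and $\norm{P_\star-P}\le2\delta$. In particular $X_\star\in\cB$, and $X_\star$ is a fixed point of $G$.

\begin{theorem}\label{thm:growth}
Every feasible $Q$ satisfies
\begin{equation}\label{eq:growth}
 \norm{Q-A}^2\ge\norm{P_\star-A}^2+\tfrac12\norm{Q-P_\star}^2.
\end{equation}
Every local solution $Q\ne P_\star$ satisfies $\norm{Q-P_\star}>\frac45\alpha\rho$.
\end{theorem}

\begin{proof}
Put $Z=Q-P_\star\in\cS$. For \eqref{eq:growth} it suffices to prove $|\langle X_\star,Z\rangle|\le\norm Z^2/4$. If $\norm Z\ge4\delta$, this is the Cauchy--Schwarz inequality.

Otherwise $\norm{Q-P}\le6\delta$, so $\tau(Q)\ge\tau/2$. Let $L,R$ be the projectors of $P_\star$, and let $Q[z]^+$ be the ordinary pseudoinverse of $Q[z]$. Since $LQ=LZ$ and $QR=ZR$,
\[
 LZ[z]R=LQ[z]\,Q[z]^+\,Q[z]R=LZ[z]\,Q[z]^+\,Z[z]R.
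\]
Hence $\norm{J_{P_\star}Z}\le2\norm Z^2/\tau$. By Lemma~\ref{lem:G} and Theorem~\ref{thm:reg}(b),
\[
 |\langle X_\star,Z\rangle|=|\langle X_\star,J_{P_\star}^\dagger J_{P_\star}Z\rangle|
 \le\delta\cdot\frac4{3\beta}\cdot\frac{2\norm Z^2}\tau\le\frac14\norm Z^2.
\]

Since $\cB$ is convex and $\norm{\DD G}\le1/2$, the map $G$ has only one fixed point in $\cB$. By Lemma~\ref{lem:G}, any other local solution is farther than $\alpha\rho$ from $P$. Its distance from $P_\star$ exceeds $\alpha\rho-2\delta\ge\frac45\alpha\rho$.
\end{proof}

Inequality \eqref{eq:growth} shows in particular that the Hessian of the objective along the feasible manifold is positive definite at $P_\star$.

\subsection{Quadratic Convergence from the Input}

We apply Newton's method to the equation $X=G(X)$, starting from zero:
\begin{equation}\label{eq:newton}
 X_0=0,\qquad X_{k+1}=X_k-\bigl(I-\DD G(X_k)\bigr)^{-1}\bigl(X_k-G(X_k)\bigr).
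\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $A\in\cP$, let $P\in\cV\cap(A+\cS)$ have $\tau(P)>0$, and let $\cS$ be $\theta$-transversal at $P$. Put $\varrho=\theta\,\tau(P)/\Gamma(P)$, and suppose that $\norm{A-P}\le c\varrho$.
\begin{enumerate}
\item[(a)] Problem~\ref{prob:main} has a unique global solution $P_\star=A+X_\star$. It has rank exactly $r$, and \eqref{eq:growth} holds for every feasible $Q$.
\item[(b)] The set $\cV$ is smooth at $P_\star$ and meets $A+\cS$ transversally there. Every other local solution is farther than $8c\varrho$ from $P_\star$.
\item[(c)] The iteration \eqref{eq:newton} is well defined, and for all $k\ge0$,
\[
 \norm{X_{k+1}-X_\star}\lesssim\frac{\norm{X_k-X_\star}^2}{\varrho},\qquad
 \norm{X_k-X_\star}\le2^{1-2^k}\norm{X_\star}.
\]
\end{enumerate}
If $\cS=\cP$, then we may take $\theta=1$, and a suitable $P$ exists whenever
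\begin{equation}\label{eq:test}
 \tau(A)>0\quad\text{and}\quad\eta(A)\le\frac{c\,\tau(A)}{14\,\Gamma(A)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Corollary~\ref{cor:smooth} and Theorems~\ref{thm:reg} and~\ref{thm:growth}, since $\tau(P_\star)\ge\tau-2\delta>0$ and $\frac45\alpha\rho\ge8c\varrho$.

For (c), the ball in $\cS$ of radius $\delta$ about $X_\star$ contains $X_0$ and lies in $\cB$. On this ball $\norm{(I-\DD G)^{-1}}\le2$. If $X_k$ lies in it, Taylor's formula and Lemma~\ref{lem:G} give
\[
 \norm{X_{k+1}-X_\star}\le(C/\rho)\norm{X_k-X_\star}^2,
\]
with $C$ absolute and independent of $\alpha$. For small $\alpha$ we have $C\delta/\rho\le1/2$. By induction the iterates stay in the ball and satisfy both bounds.

Finally, assume \eqref{eq:test}. Theorem~\ref{thm:dist} provides $P\in\cV$ with
\[
 \norm{A-P}\le\tfrac47\,c\,\tau(A)/\Gamma(A).
\]
By \eqref{eq:nearby}, $\tau(P)/\Gamma(P)\ge\frac35\tau(A)/\Gamma(A)$. So $P$ satisfies the hypothesis.
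\end{proof}

\section{Description, Cost and Sharpness}\label{sec:sharp}

\subsection{Description of Algorithm}

Algorithm~\ref{alg:main} collects the steps. We work in exact real arithmetic and, as is customary, charge a cubic number of operations for an SVD.

\begin{algorithm}[ht]
\caption{Nearest Lower Rank Matrix Polynomial}\label{alg:main}
\begin{algorithmic}[1]
\Require $A$, $r$, $\cS$ and $\theta$ for which some $P$ satisfies the hypotheses of Theorem~\ref{thm:main}, and a tolerance $0<\epsilon<1/2$.
\Ensure $Q\in A+\cS$ with $\norm{Q-P_\star}\le\epsilon\norm{A-P_\star}$.
\State Compute $\hat\tau\in[\tau(A),2\tau(A)]$ by sampling $\sigma_r(A[z])$.
\State Form $\hat\kappa$, $\hat\Gamma$ and $\beta$ from \eqref{eq:param}, and choose the nodes.
\State Perform $k=\lceil\log_2\log_2(2/\epsilon)\rceil$ steps of \eqref{eq:newton}.
\State Return $A+X_k$.
\end{algorithmic}
\end{algorithm}

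For the first step, note that $\sigma_r(A[z])$ is Lipschitz on the sphere with constant $\lesssim d\norm A_2$. We halve the mesh of a net until the resulting error bound is at most half the smallest sampled value, and take that value as $\hat\tau$. This uses $O(d^2\kappa(P)^2)$ samples.

A Newton step needs the SVDs of the $N$ values $Q[z]$ and of $J_Q$. In these singular bases the derivatives of the integrals in Lemma~\ref{lem:trunc} are evaluated by residues, which gives $\DD G$. Each step therefore has cost polynomial in $m$, $n$, $d$ and $\kappa(P)$. If we give up the quadratic rate, the dependence on the size of the matrix drops to that of a single SVD.

\begin{corollary}\label{cor:cost}
Assume the hypotheses of Theorem~\ref{thm:main}, and put $\ell=\max(m,n)$. Suppose that orthogonal projection onto $\cS$ costs $O(d\ell^3)$ operations, as it does for degree and support constraints. Then, for $0<\epsilon<1/2$, the solution $P_\star$ can be computed to within $\epsilon\norm{A-P}$ in
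\[
 \ell^3\,\bigl(2d\kappa(P)/\theta\bigr)^{O(1)}\log^2(1/\epsilon)
\]
operations.
\end{corollary}

\begin{proof}
Iterate $X\leftarrow G(X)$ from $X=0$, with error at most $\epsilon\delta/4$ in each evaluation. By Lemma~\ref{lem:G} the iterates stay within $\delta$ of $X_\star$, and $O(\log(1/\epsilon))$ steps suffice. At these iterates $\norm{\Phi_QA}\lesssim\delta$ by \eqref{eq:DPhi}.

We have $G(X)=-\varphi(J_Q^*J_Q)J_Q^*\Phi_QA$, where $\varphi(x)=0$ on $[0,\beta^2/16]$ and $\varphi(x)=1/x$ on $[9\beta^2/16,1]$. These two intervals contain the spectrum of $J_Q^*J_Q$ by Theorem~\ref{thm:reg}(a). By Hoeffding's inequality, the polynomial
\[
 \frac{1-(1-x)^k}{x}\sum_{j\ge k\beta^2/4}\binom kj x^j(1-x)^{k-j}
\]
approximates $\varphi$ on them to within a sufficiently small multiple of $\epsilon$, for some $k\lesssim\beta^{-4}\log(1/(\beta\epsilon))$. Computing the projectors at the nodes, or applying $J_Q$ or $J_Q^*$ once, costs $O(Nd\ell^3)$. Since $\hat\Gamma\lesssim d^4\kappa(P)^2$, both $N$ and $1/\beta$ are bounded by polynomials in $d\kappa(P)/\theta$.
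\end{proof}

\subsection{The Power of the Condition Number}

In the rest of this section $\cS=\cP$. For constant matrices, the nearest matrix of rank $r$ is unique within a radius proportional to $\sigma_r$. The next theorem shows that for polynomials the additional factor $1/\kappa$ cannot be avoided.

\begin{theorem}\label{thm:sharp}
Let $m=n=3$, $r=2$ and $d\ge1$. There are $P\in\cV$ with $\tau(P)>0$ and arbitrarily large $\kappa(P)$ for which some $A$ with
\[
 \norm{A-P}\le C_d\,\tau(P)/\kappa(P)^{1-1/d}
\]
has at least two nearest points in $\cV$. Here $C_d$ depends only on $d$. Consequently, for any fixed $a<1$, no radius of the form $c(m,n,d)\,\tau/\kappa^a$ guarantees uniqueness in all degrees.
\end{theorem}

\begin{proof}
Let $0<\epsilon<1$, $f=t^d$ and $g=(t-\epsilon)^d$. Choose $p,q\in\RR[t]$ of degree less than $d$ with $pf+qg=1$. Define $P$, $X$ and $Y$ by
\[
 Q_\xi=P+\xi X+\xi^2Y=
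 \begin{pmatrix}0&f+\xi&g\\-f&\xi^2q&\xi\\-g&-\xi-\xi^2p&0\end{pmatrix}.
\]
Then $\det Q_\xi=\xi^2g\,(pf+qg-1)=0$, so $Q_\xi\in\cV$ for all real $\xi$. Also $\norm X^2=3$.

Both nonzero singular values of $P(z)$ equal $(|f(z)|^2+|g(z)|^2)^{1/2}$. We have $\max(|z|,|z-\epsilon|)\ge(\epsilon/2)\max(1,|z|)$. Together with evaluation at $z=0$, this gives
\[
 (\epsilon/2)^d/\sqrt{d+1}\le\tau(P)\le\epsilon^d.
\]
The norm $\norm P_2$ lies between $1$ and a constant depending on $d$. So $\tau/\kappa^{1-1/d}$ equals $\epsilon^{2d-1}$ up to factors depending only on $d$.

The vector $v=(0,g,-f)^T$ spans the kernels of $P$ and $P^T$ at every point. Hence $\cT_P=\{Z:v^TZv=0\}$. Direct calculation gives $v^TXv=0$ and $v^TYv=g$. Let $Z$ be the component of $Y$ orthogonal to $\cT_P$. Reducing $v^TZv=g$ modulo $f$ gives $gZ_{22}\equiv1\pmod{t^d}$. The coefficient of $t^{d-1}$ in $Z_{22}$ is therefore that of the power series $(t-\epsilon)^{-d}$, and
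\[
 \norm Z\ge\binom{2d-2}{d-1}\epsilon^{1-2d}\ge\epsilon^{1-2d}.
\]
Put $s=2\epsilon^{2d-1}$ and $B=P+sZ/\norm Z$. For small $\xi\ne0$,
\[
 \norm{B-Q_\xi}^2=s^2+(3-2s\norm Z)\xi^2+O(\xi^3)<s^2.
\]
So $P$ is not a nearest point to $B$. The tangent cone at $P$ is $\cT_P$ by Corollary~\ref{cor:smooth}. By Fact~\ref{fact:federer}, some point within $3\epsilon^{2d-1}$ of $P$ has more than one nearest point. For the last assertion, choose $d$ with $1-1/d>a$ and let $\epsilon\to0$.
\end{proof}

\subsection{Necessity of the Gap}

\begin{theorem}\label{thm:converse}
A polynomial $P\in\cV$ has a neighbourhood in which every input has a unique nearest point in $\cV$ if and only if $\tau(P)>0$.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:main}. Suppose that $\tau(P)=0$ and that such a neighbourhood exists. After reversal if necessary, there is a $\lambda\in\CC$ with $\rank P(\lambda)=r-k$ and $k\ge1$.

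For a complex $m\times n$ matrix $M$, let $\widetilde M$ be the map it induces from $\ker P(\lambda)$ to $\CC^m/\range P(\lambda)$. Let $X=\lim(Q_j-P)/\epsilon_j$ lie in the tangent cone. In the singular bases of $P(\lambda)$, the Schur complement of the leading block of order $r-k$ in $Q_j(\lambda)$ is $\epsilon_j(\widetilde{X(\lambda)}+o(1))$. It has rank at most $k$, so
\begin{equation}\label{eq:cone}
 \rank\widetilde{X(\lambda)}\le k.
\end{equation}

By Fact~\ref{fact:federer} the tangent cone is convex. It therefore contains the sum $\mathcal W$ of all linear subspaces $\mathcal L\subseteq\cP$ with $P+\mathcal L\subseteq\cV$. Condition \eqref{eq:cone} is the vanishing of minors, so it extends from $\mathcal W$ to its complex span. We will find an element of that span which violates it.

If $P$ has rank less than $r$ over $\RR(t)$, then any one entry may be changed freely. So $\mathcal W=\cP$, and $\widetilde{X(\lambda)}$ can have rank $\min(m,n)-r+k>k$.

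Otherwise, let $U\in\RR[t]^{m\times r}$ and $V\in\RR[t]^{r\times n}$ be minimal bases of the column and row spaces of $P$. They have degree at most $d$ and rank $r$ at every point of $\CC$, and $P$ is a polynomial multiple of each \citep{For75}. The space $\mathcal W$ contains $UC+C'V$ for all real constant matrices $C,C'$. The values at $\lambda$ of its complex span thus include every $M$ with $M\ker V(\lambda)\subseteq\range U(\lambda)$.

The inclusions $\ker V(\lambda)\subset\ker P(\lambda)$ and $\range P(\lambda)\subset\range U(\lambda)$ both have codimension $k$. In adapted bases, $\widetilde M$ is then an arbitrary $(k+m-r)\times(k+n-r)$ matrix whose trailing $(m-r)\times(n-r)$ block is zero. Placing ones on the antidiagonal of its leading block of order $k+1$ gives rank $k+1$. This contradicts \eqref{eq:cone}.
\end{proof}

\section{Conclusions and Future Work}

Near a matrix polynomial of rank $r$ without finite or infinite eigenvalues, the nearest polynomial of rank at most $r$ is unique and can be computed from the input alone at a quadratic rate. For unstructured perturbations these are exactly the points of $\cV$ near which uniqueness holds. For fixed rank and degree our radius has order $\tau^2/\norm P_2$, and no smaller exponent works in all degrees.

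Several questions remain. We do not know whether the factor $\min(\kappa,\sqrt r)$ in $\Gamma$ is needed, and we have not optimized the power of $d$ or the constants. The number of nodes in our analysis is large, and we have not studied rounding errors or practical performance. Our guarantees do not cover inputs far from $\cV$, structures that force $\tau=0$, or structures that are not transversal. A lifting theorem that respects symmetry would be a natural next step.

\end{document}
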